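\documentclass[12pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem}
\newtheorem{theorem}{\sc Theorem}
\newtheorem{proposition}{\sc Proposition}
\newtheorem{lemma}{\sc Lemma}[section]
\newtheorem{assumption}{\sc Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{\sc Remark}
\newcommand{\Risk}{\mathcal R}
\newcommand{\aor}{\widehat\alpha^{\rm or}}
\allowdisplaybreaks

\begin{document}
\title{Minimax Estimation of Group Centres in Panels\\ with Heterogeneous Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study fixed effects panels with $N$ units, $T$ periods and $p$ regressors, whose slopes are scattered around $K$ separated latent centres. The scatter has mean zero and $L^q$ norm at most $\sigma$, and no distribution is specified for it or for the errors. For slopes in a bounded set and every $T\ge 2K+p-1$, we show that the minimax risk for the centres is of order
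\[
\frac{1}{\sqrt{NT}}+\frac{\sigma}{\sqrt N}+\sigma^{\min\{q,\lfloor (T-p+1)/K\rfloor\}} .
\]
Each additional $K$ periods therefore remove one power of $\sigma$ from the cost of not knowing the groups, until the moments run out. The rate is attained by a polynomially weighted mean group estimator that classifies no unit and does not use $\sigma$. A variant is optimal for unbounded slopes once $T$ exceeds a multiple of $\log N$. These results correct and sharpen the main theorem of Chrysikou and Kapetanios (2024). We show that the Classifier-Lasso analysed there can have an asymptotic bias of order $\sigma$.
\end{abstract}

\section{Introduction}

Latent groups offer a compromise between pooling a panel and fitting every unit separately. The standard theory takes the slopes to be identical inside each group. Under that restriction, \emph{k-means} type estimators \citep{LN,BM} and the Classifier-Lasso (\textsc{c-lasso}) of \citet{SSP} recover the groups as $T$ grows, and estimate their slopes at the rate $(NT)^{-1/2}$.

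Less is known when the groups are only approximately homogeneous. \citet{BLM} use a growing number of groups to approximate continuous heterogeneity. \citet{Nishi} keeps that number fixed, and shows that \emph{k-means} recovers the baseline slopes when departures from them are asymptotically negligible. The closest work is \citet{CK}, CK hereafter. They write $\beta_i=\alpha_k^0+\eta_i$ for a unit $i$ of group $k$, where $\eta_i$ has mean zero and finite variance. Their Theorem~1 states that \textsc{c-lasso}, with tuning parameter $\lambda$, estimates $\beta_i$ at the rate $T^{-1/2}+\lambda$ and $\alpha_k^0$ at the rate $T^{-1/2}$. Their Theorems~2 and~3 state the rates $T^{-1/2}+N^{-1/2}$ and $N^{-1/2}$ for two \emph{k-means} estimators of $\alpha^0_k$.

An improvement of that theorem must also be a correction. We show that \textsc{c-lasso} can be inconsistent under the assumptions of CK, and that those assumptions do not identify the centres. We then determine how accurately the centres can be estimated. If $\eta_i$ has $L^q$ norm at most $\sigma$ and the slopes are bounded, the answer, for the least favourable regressors, is
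\begin{equation}\label{rate}
v+\sigma^{s},\qquad v=\frac{1}{\sqrt{NT}}+\frac{\sigma}{\sqrt N},\qquad
s=\min\Big\{q,\Big\lfloor\frac{T-p+1}{K}\Big\rfloor\Big\}.
\end{equation}
Here $v$ is the rate of the mean group estimator \citep{PS} computed on the true groups, and $\sigma^s$ is the price of not knowing them. The bounds are non-asymptotic and impose no relation between $N$ and $T$. For example, take two groups, one regressor and $|\eta_i|\le\sigma$. The price is $\sigma^2$ with four periods, $\sigma^3$ with six and $\sigma^4$ with eight, whereas the bias of \textsc{c-lasso} can remain of order $\sigma$ as $T\to\infty$. To our knowledge, neither the upper nor the lower bound in \eqref{rate} was known for heterogeneous groups.

Several of our tools are borrowed. Moments of random coefficients in short panels are studied by \citet{AB} and \citet{BP}. Multiplying estimates from separate observations to estimate a polynomial without bias is used by \citet{KSS} and \citet{BJNW}. In short panels we do so through the interpolation formula of \citet{CY}. Recovering $K$ atoms from $2K-1$ moments is classical, see \citet{Lindsay}, \citet{RSS} and \citet{WY}. The last paper also uses Hermite interpolation, and it and \citet{TKV} derive lower bounds by matching moments. The flatness of our weights resembles the higher order orthogonality of \citet{MSZ}. Our contribution is the rate \eqref{rate}. It rests on weights of the smallest degree that gives this rate, and on a pair of observationally equivalent panels whose centres differ by the matching amount.

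Section~\ref{theory} presents the estimator and the main theorems, Section~\ref{inference} treats inference, and Section~\ref{discussion} concludes. All proofs are in the Appendix.

\subsubsection*{Notation}
We write $\|\cdot\|$ for the Euclidean norm and $\Lambda_{\min}$ for the smallest eigenvalue. A prime is a transpose without complex conjugation. Centres are compared up to relabelling, by $d(a,\alpha)=\min_{\varsigma}\max_k\|a_{\varsigma(k)}-\alpha_k\|$, where $\varsigma$ ranges over permutations. We fix $p\ge1$, $K\ge2$, $\pi_0\in(0,1/K)$, $\Delta,\kappa,\tau>0$ and $M\ge\max\{2,3K\Delta\}$. A \emph{constant} is a positive number that depends only on these. The constants $c$ and $C$ may change between occurrences.

\section{Theoretical considerations}\label{theory}

The model is that of CK:
\begin{equation}\label{model}
y_{it}=\mu_i+\beta_i'x_{it}+\varepsilon_{it},\qquad \beta_i=\alpha^0_{g_i}+\eta_i,\qquad i\le N,\quad t\le T.
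\end{equation}
The memberships $g_i\in\{1,\dots,K\}$ are unknown. We treat them and the regressors as non-random, and put $G_k=\{i:g_i=k\}$, $N_k=|G_k|$ and $z_{it}=(1,x_{it}')'$.

\begin{assumption}\label{A1}\leavevmode
\begin{enumerate}[nosep]
\item $E(\varepsilon_{it}\mid\mathcal F_{-it})=0$ and $E(\varepsilon_{it}^2\mid\mathcal F_{-it})\le\tau^2$, where $\mathcal F_{-it}$ is generated by all $(\mu_j,\beta_j)$ and all the other errors.
\item $\|z_{it}\|\le M$ and $\Lambda_{\min}(T^{-1}\sum_t z_{it}z_{it}')\ge\kappa$ for every unit.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{A2}\leavevmode
\begin{enumerate}[nosep]
\item $N_k\ge\pi_0N$ for all $k$, and $\alpha^0$ belongs to
\[
\mathcal A=\{a:\ \|a_k\|\le M,\ \|a_k-a_l\|\ge\Delta\text{ for all }k\ne l\}.
\]
\item $E\eta_i=0$, $E\eta_i\eta_j'=0$ for $i\ne j$, and $(E\|\eta_i\|^q)^{1/q}\le\sigma$ for some $q\in[2,\infty]$. For $q=\infty$ this means $\|\eta_i\|\le\sigma$.
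\end{enumerate}
\end{assumption}

The next assumption is needed only in short panels. The numbers $\kappa_T>0$ form a fixed sequence, which may tend to zero at any speed.

\begin{assumption}\label{A3}
For every unit, $|\mu_i|\le M^2$, and any $p+1$ of $z_{i1},\dots,z_{iT}$ have a determinant of modulus at least $\kappa_T$.
\end{assumption}

\begin{remark}
The restrictions on the means and correlations of $\varepsilon_{it}$ and $\eta_i$ are those of CK. The laws may be skewed and may differ across units, and the groups may overlap. We are more restrictive than CK in bounding the conditional error variance and the regressors, and in imposing the eigenvalue condition unit by unit. In long panels, the proof only needs that condition for the sum over periods with $\|z_{it}\|\le M$, so the remaining regressors may be unbounded. We need no error moments beyond the second.
\end{remark}

The estimator depends on an integer \emph{order} $r\ge2$. Put $m=Kr-1$ and suppose that $T\ge m+p$. Call the panel \emph{long} if $T\ge C_*r$ and \emph{short} otherwise, where $C_*$ is a constant fixed in the proof. There are three steps.

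\medskip\noindent\emph{Step 1: unbiased polynomials.} For each polynomial $f$ of degree at most $m$ in $b\in\mathbb R^p$, we construct an unbiased estimator $U_if$ of $f(\beta_i)$. The map $U_i$ is linear and $U_i1=1$, so it suffices to define it on a monomial $f(b)=b_{l_1}\cdots b_{l_j}$.

In a long panel, split the periods of unit $i$ into $m$ blocks, each satisfying $\Lambda_{\min}(\sum z_{it}z_{it}')\ge cT/m$. Lemma~\ref{Lvar} provides such blocks. Let $\widetilde b^{(1)},\dots,\widetilde b^{(m)}$ be the \textsc{ols} slopes on the blocks, each fitted with an intercept. Then $U_if$ is the average of $\widetilde b^{(h_1)}_{l_1}\cdots\widetilde b^{(h_j)}_{l_j}$ over all ordered choices of distinct $h_1,\dots,h_j$.

In a short panel, for a set $S$ of $p$ periods, let $n_S\in\mathbb R^{p+1}$ be a unit vector orthogonal to $z_{it}$ for all $t\in S$. Set
\begin{equation}\label{short}
U_if=\sum_{S\subset\{1,\dots,j+p\},\,|S|=p} f(n_S)\prod_{t\le j+p,\ t\notin S}\frac{y_{it}}{z_{it}'n_S},
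\end{equation}
where $f$ is evaluated at the last $p$ coordinates of $n_S$.

In both cases $U_i$ acts coordinatewise on vectors of polynomials, and $\widehat\beta_i=U_i(b)$ is our estimator of $\beta_i$.

\medskip\noindent\emph{Step 2: preliminary centres.} Let $\psi(b)$ list the monomials of degree at most $2K-1$. Let $(\widetilde a,\widetilde w)$ be a measurable minimiser of
\[
\Big\|\frac1N\sum_iU_i\psi-\sum_kw_k\psi(a_k)\Big\|
\]
over $a\in\mathcal A$ and probability vectors $w$.

\medskip\noindent\emph{Step 3: weighting.} For $l\ne k$ let
$\ell_{kl}(b)=(a_k-b)'(a_k-a_l)/\{(a_k-a_l)'(a_k-a_l)\}$. Define
\begin{equation}\label{W}
W_k(b;a)=\prod_{l\ne k}(1-\ell_{kl}(b))^r\sum_{|\gamma|\le r-2}\ \prod_{l\ne k}\binom{r-1+\gamma_l}{\gamma_l}\ell_{kl}(b)^{\gamma_l},
\end{equation}
where $\gamma=(\gamma_l)_{l\ne k}$ is a multi-index. This polynomial has degree at most $m-1$. It is close to one near $a_k$ and close to zero near the other centres, so it stands in for the indicator of group $k$. The estimator $\widehat\alpha_k$ is the projection of
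\begin{equation}\label{est}
\frac{\sum_iU_i\{b\,W_k(b;\widetilde a)\}}{\sum_iU_i\{W_k(b;\widetilde a)\}}
\end{equation}
on the ball of radius $2M$ about the origin. We set $\widehat\alpha_k=0$ if the denominator vanishes. All three steps use the same data.

\medskip
From now on $A$ denotes a generic factor that is a constant in long panels. In short panels it may also depend on $r$ and on the sequence $(\kappa_T)$. It never depends on $N$, $T$ or $\sigma$ in any other way.

\begin{theorem}\label{T1}
Let Assumptions \ref{A1} and \ref{A2} hold, and also Assumption \ref{A3} if the panel is short. Let $r\ge2$ and $T\ge Kr+p-1$, and put $h_r=N^{-1}\sum_iE(\|\eta_i\|^r+\|\eta_i\|^{2m})$. There is a constant $C_0$ such that
\begin{equation}\label{upper}
E\|\widehat\beta_i-\beta_i\|^2\le A/T,\qquad E\,d(\widehat\alpha,\alpha^0)\le Av+C_0^rh_r .
\end{equation}
If $\|\beta_i\|\le M$ for all $i$, the last term is at most $C^r\sigma^{\min\{q,r\}}$.
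\end{theorem}

Our main result is that this cannot be improved. Fix regressors that satisfy Assumptions \ref{A1} and \ref{A3}. Let
\[
\Risk=\inf_{\check\alpha}\sup E\,d(\check\alpha,\alpha^0).
\]
The infimum is over all estimators. The supremum is over all memberships, centres and laws that satisfy Assumptions \ref{A1}--\ref{A3} and $\|\beta_i\|\le M$. The least favourable regressors are those for which
\begin{equation}\label{align}
\text{some unit vector $u$ satisfies }u'x_{i1}=\dots=u'x_{ip}\text{ for all }i.
\end{equation}
This always holds when $p=1$. For any $p$, it holds when the regressors of the first $p$ periods are common to all units.

\begin{theorem}\label{T2}
Let $T\ge2K+p-1$, $0\le\sigma\le\Delta$ and $N\ge N_0$, where $N_0$ is a constant. Let $v$ and $s$ be as in \eqref{rate}. Under \eqref{align},
\begin{equation}\label{minimax}
cv+(c\sigma)^s\ \le\ \Risk\ \le\ Av+(C\sigma)^s .
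\end{equation}
The estimator of order $r=\lceil s\rceil$ attains the upper bound. In particular, for each finite $q$, $\Risk\asymp v+\sigma^s$ uniformly in $N$, $T$ and $\sigma$.

Without \eqref{align} the upper bound is unchanged, and the lower bound holds with $\min\{q,\lfloor T/K\rfloor\}$ in place of $s$.
\end{theorem}

\begin{remark}
For fixed $s$, the oracle rate $v$ is attainable if and only if
$\sigma=O(N^{-1/(2s-2)}+(NT)^{-1/(2s)})$. Under the second moment condition of CK, the minimax risk is of order $v+\sigma^2$ for all admissible regressors. It does not vanish when $\sigma$ is fixed, so the rates stated by CK cannot hold uniformly for any estimator.
\end{remark}

\begin{remark}\label{Rfixed}
Consistency at a fixed $\sigma$ is restored when the scatter is bounded and small enough. For $q=\infty$ and $T\ge2C_*$, the order $r=\lfloor T/C_*\rfloor$ gives
\[
E\,d(\widehat\alpha,\alpha^0)\le Cv+(C\sigma)^{\lfloor T/C_*\rfloor}.
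\]
The term $T^{-1/2}$ of CK is thus replaced by one that is exponentially small in $T$. For small fixed $\sigma$, root-$N$ estimation is possible if $T\ge C\log N/\log(1/\sigma)$. By Theorem~\ref{T2}, it is impossible if $T\le c\log N/\log(1/\sigma)$.
\end{remark}

\subsection{An alternative estimator for heavy-tailed slopes}\label{heavy}

Theorem~\ref{T1} allows unbounded slopes, but it uses $2m$ of their moments. In long panels this requirement is removed by a majority vote, as in the median of means \citep{NY}.

Lemma~\ref{Lvar} gives each unit at least $c_0T$ disjoint, well conditioned sets of $p+1$ periods. Reserve $L=\lfloor c_0T/2\rfloor$ of them and compute the \textsc{ols} slope on each. If at least half of these $L$ slopes have norm above a large constant $\Gamma$, replace all outcomes of that unit by zero. Let $\widehat\alpha^{\dagger}$ be the long panel estimator computed from the resulting data, with blocks formed from the unreserved periods.

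\begin{theorem}\label{T3}
Let Assumptions \ref{A1} and \ref{A2} hold and let $r\ge2$. There are constants $\Gamma$ and $C_{**}$ such that, if $T\ge C_{**}r$,
\[
E\,d(\widehat\alpha^\dagger,\alpha^0)\le Cv+C^r\sigma^{\min\{q,r\}}+\exp(-cT).
\]
\end{theorem}

Take $q$ finite, $r=\lceil q\rceil$, $\sigma\le\Delta$ and $T\ge C(q+\log N)$. The bound is then of order $v+\sigma^q$, which is optimal by Theorem~\ref{T2}. The case $q=2$ uses only the conditions that Theorem~1 of CK places on $\eta_i$.

\subsection{The Classifier-Lasso under group heterogeneity}

With $p=1$ and $K=2$, the \textsc{c-lasso} estimator $(\ddot\beta,\ddot\alpha)$ minimises
\begin{equation}\label{classo}
\frac1{2NT}\sum_{i,t}\{y_{it}-\bar y_i-b_i(x_{it}-\bar x_i)\}^2+\frac\lambda N\sum_i|b_i-a_1|\,|b_i-a_2| ,
\end{equation}
where bars denote time averages. The penalty makes the fitted centres behave like medians.

\begin{proposition}\label{P1}
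Let $\alpha^0=(-1,1)$, $N_1=N_2$ and $N=T\to\infty$. Let the $x_{it}$ be random signs, the $\varepsilon_{it}$ standard normal, and $\beta_i=\alpha^0_{g_i}(1+\sigma\xi_i)$ with $0<\sigma<1$. All $x_{it}$, $\varepsilon_{it}$ and $\xi_i$ are independent. The $\xi_i$ have mean zero and a common continuous density, which is supported in $[-1,1]$ and is positive at its median $\xi_*\ne0$. If $0<\lambda\to0$, then any minimiser of \eqref{classo}, labelled so that $\ddot\alpha_1\le\ddot\alpha_2$, satisfies
\[
\ddot\alpha\to_P(1+\sigma\xi_*)\,\alpha^0 .
\]
\end{proposition}

This example satisfies the assumptions of Theorem~1 of CK, and its groups do not overlap. When $\sigma$ is small, the estimator of Remark~\ref{Rfixed} is root-$N$ consistent in it.

\section{Inference on the centres}\label{inference}

Let $\aor_k=N_k^{-1}\sum_{i\in G_k}\widehat\beta_i$ be the mean group estimator that uses the true groups. When the bias term in \eqref{upper} is negligible, $\widehat\alpha$ agrees with it to first order.

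\begin{theorem}\label{T4}
Let Assumptions \ref{A1} and \ref{A2} hold, with $N,T\to\infty$ and $\sigma$ bounded. Let the order $r$, which may vary, satisfy $T\ge C_*r$ and $C_0^rh_r=o(v)$. Then $d(\widehat\alpha,\aor)=o_P(v)$.
\end{theorem}

Any central limit theorem for the sample average $v^{-1}(\aor_k-\alpha^0_k)$ therefore applies to $\widehat\alpha_k$ after relabelling. No unit has to be classified correctly for this to hold.

\section{Discussion}\label{discussion}

The cost of latent memberships has two sources. Units far out in the tail of one group cannot be told from members of another, which costs $\sigma^q$ however long the panel is. A short panel also reveals only finitely many moments of the slopes, which costs $\sigma^{\lfloor(T-p+1)/K\rfloor}$. Theorem~\ref{T2} shows that, in order of magnitude, there is no further cost.

The results have limits. We take $K$ and the constants of the model as known, and we do not track the dependence on $\Delta$. For $p>1$ and regressors that violate \eqref{align}, the upper and lower exponents can differ in short panels. For slopes that are unbounded and have only $q$ moments, we do not settle the rate at fixed $T$. Finally, the second source of error relies on error laws that vary with the slope. CK permit this, and it occurs in linear probability models, but full independence between errors and slopes may allow a larger exponent.

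\appendix
\numberwithin{equation}{section}
\section{Theoretical Appendix}

Section~\ref{main} proves the main results from three lemmas, which are stated in Section~\ref{aux} and proved in Section~\ref{auxproofs}. Throughout, $E^*$ and $P^*$ are conditional on all $(\mu_i,\beta_i)$, and $D_if=U_if-f(\beta_i)$. We extend $U_i$ linearly to complex polynomials. We write $\mathcal D(\rho)$ for the set of $a\in\mathbb C^{Kp}$ whose coordinates are all within $\rho$ of those of $\alpha^0$.

\subsection{Proofs of main results}\label{main}

\subsubsection*{Proof of Theorem \ref{T1}}

The bound for $\widehat\beta_i$ is part of Lemma~\ref{Lvar}. Put $\pi_k=N_k/N$ and
\[
\bar\eta_k=\frac1{N_k}\sum_{i\in G_k}\eta_i,\qquad
H=\frac1N\sum_i(\|\eta_i\|^r+\|\eta_i\|^{2m}),\qquad
\zeta=\Big\|\frac1N\sum_iD_i\psi\Big\|.
\]
Without using Assumption \ref{A2}.2, we shall prove that
\begin{equation}\label{cond}
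E^*d(\widehat\alpha,\alpha^0)\le2\max_k\|\bar\eta_k\|+A(NT)^{-1/2}+C^rH .
\end{equation}
This gives \eqref{upper}, because $EH=h_r$ and $E\|\bar\eta_k\|^2\le\sigma^2/N_k$. If $\|\beta_i\|\le M$, then $\|\eta_i\|\le2M$, so $h_r\le2(2M)^{2m}\sigma^{\min\{q,r\}}$. That gives the last claim of the theorem.

\medskip\noindent\emph{Step 1: the preliminary centres.} Suppose that $H\le1$. Lemma~\ref{Lvar}, with $\varrho=1$ in a long panel, gives
\begin{equation}\label{zeta}
E^*\zeta^2\le A/(NT).
\end{equation}
Since $(\widetilde a,\widetilde w)$ is a minimiser,
\[
\Big\|\sum_k\widetilde w_k\psi(\widetilde a_k)-\sum_k\pi_k\psi(\alpha_k^0)\Big\|
\le2\zeta+\frac CN\sum_i(\|\eta_i\|+\|\eta_i\|^{2K-1})\le2\zeta+CH^{1/r}.
\]
By Lemma~\ref{Lmom} there is a constant $C_1\ge1$ such that
\begin{equation}\label{delta}
\delta:=d(\widetilde a,\alpha^0)\le C_1(H^{1/r}+\zeta).
\end{equation}
Relabel so that $\|\widetilde a_k-\alpha_k^0\|\le\delta$ for all $k$. This only permutes the $\widehat\alpha_k$.

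Let $0<\rho\le\min\{1,\rho_1/2\}$, with $\rho_1$ from Lemma~\ref{Lflat}. In Steps 2 and 3 we assume
\begin{equation}\label{Hsmall}
H\le\{\rho/(2C_1)\}^r .
\end{equation}
Then $\delta\le\rho$ on the event $\mathcal E=\{\zeta\le\rho/(2C_1)\}$.

\medskip\noindent\emph{Step 2: decomposition.} Fix $k$ and define
\begin{equation}\label{SR}
S_i(b;a)=W_k(b;a)-\mathbf 1\{g_i=k\},\qquad R_i(b;a)=(b-\alpha_k^0)S_i(b;a).
\end{equation}
Let $\bar S=N^{-1}\sum_iU_iS_i(\cdot;\widetilde a)$ and $\bar R=N^{-1}\sum_iU_iR_i(\cdot;\widetilde a)$. By linearity, the ratio \eqref{est} equals
\begin{equation}\label{ratio}
\alpha_k^0+\frac{\pi_k(\aor_k-\alpha_k^0)+\bar R}{\pi_k+\bar S}.
\end{equation}
Put $Z_R=\sup_{a\in\mathcal D(\rho)}\|N^{-1}\sum_iD_iR_i(\cdot;a)\|$, and define $Z_S$ in the same way from $S_i$. Apply Lemma~\ref{Lflat} at $b=\beta_i$, where $e_i\le\|\eta_i\|+\delta$. With \eqref{delta} and \eqref{Hsmall}, this shows that on $\mathcal E$
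\begin{align}
\|\bar R\|&\le C^r(H+\delta^r)+Z_R\le C^rH+C^r\rho^{r-1}\zeta+Z_R,\label{Rbar}\\
|\bar S|&\le C^r(H^{1-1/r}+H+\delta^{r-1})+Z_S\le C^r\rho^{r-1}+Z_S.\label{Sbar}
\end{align}

\medskip\noindent\emph{Step 3: the noise.} Consider a long panel, and suppose that $\rho^2\ge C_2m/T$, with $C_2$ from Lemma~\ref{Lvar}. Fix $a\in\mathcal D(2\rho)$ and apply that lemma to unit $i$ with the radius $\varrho_i=\rho+\|\eta_i\|$. On the corresponding polydisc, the quantity $e_i$ of Lemma~\ref{Lflat} is at most $C\varrho_i$. Hence
\[
E^*\Big\|\frac1N\sum_iD_iR_i(\cdot;a)\Big\|^2
\le\frac{C^r}{N^2T}\sum_i(\varrho_i^{2r-2}+\varrho_i^{2m-2})
\le\frac{C^r(\rho^r+H)}{NT}\le\frac{C^r\rho^r}{NT},
\]
where we used $r\le2r-2\le2m-2$. The same bound holds for $S_i$ with an extra factor $\rho^{-2}$.

Both averages are holomorphic in $a$. By Cauchy's formula, their supremum norm on $\mathcal D(\rho)$ is at most $2^{Kp}$ times their mean norm on the torus of radius $2\rho$ about $\alpha^0$. Jensen's inequality now gives
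\begin{equation}\label{noise}
E^*Z_R^2\le\frac{\omega^2}{NT},\qquad E^*Z_S^2\le\frac{\omega^2}{\rho^2NT},\qquad \omega=(C_3\rho)^{r/2},
\end{equation}
for a constant $C_3$. Since $r-1\ge r/2$, we can take $C_3$ so large that $\omega$ also dominates the terms $C^r\rho^{r-1}$ in \eqref{Rbar} and \eqref{Sbar}.

None of $C_1,C_2,C_3$ depends on $\rho$ or $C_*$. Fix a constant $\rho_0\le\min\{1,\rho_1/2\}$ with $C_3\rho_0\le\pi_0/4$, so that $\omega\le\pi_0/4$ whenever $\rho\le\rho_0$. Then fix $C_*\ge C_2K/\rho_0^2$, large enough for Lemma~\ref{Lvar}. Every radius $\varrho\ge\rho_0$ is now allowed in that lemma.

In a short panel, the coefficients of $R_i$ and $S_i$ are bounded by $A$ on $\mathcal D(\rho_0)$, and they depend on $i$ only through $g_i$. For $\rho=\rho_0$, therefore,
\[
Z_R+Z_S\le A\sum_{l\le K}\ \sum_{|\gamma|\le m}\Big|\frac1N\sum_{i\in G_l}D_ib^\gamma\Big|,
\]
and Lemma~\ref{Lvar} gives $E^*(Z_R^2+Z_S^2)\le A/(NT)$.

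\medskip\noindent\emph{Step 4: conclusion.} Take $\rho=\rho_0$. The loss never exceeds $3M$. If \eqref{Hsmall} fails, it is therefore at most $3M(2C_1/\rho_0)^rH$, and \eqref{cond} holds.

Suppose that \eqref{Hsmall} holds. By Markov's inequality, with $P^*$-probability at least $1-A/(NT)$ the event $\mathcal E$ occurs and $Z_S\le\pi_0/4$ for every $k$. Then $|\bar S|\le\pi_0/2$. Projection does not increase the distance to $\alpha^0_k$, so \eqref{ratio} and \eqref{Rbar} give
\[
\|\widehat\alpha_k-\alpha_k^0\|\le2\|\bar\eta_k\|+2\Big\|\frac1{N_k}\sum_{i\in G_k}(\widehat\beta_i-\beta_i)\Big\|+\frac2{\pi_0}(C^rH+\omega\zeta+Z_R).
\]
By Lemma~\ref{Lvar}, the middle term has conditional mean at most $A(NT)^{-1/2}$. So do $\zeta$ and $Z_R$. This proves \eqref{cond}. For later use we take $C_0\ge2C_1/\rho_0$, and at least as large as the constant $C$ in \eqref{Rbar}. \qed

\subsubsection*{Proof of Theorem \ref{T2}}

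The order $r=\lceil s\rceil$ satisfies $T\ge Kr+p-1$, $\min\{q,r\}=s$ and $2\le r\le2s$. The upper bound thus follows from Theorem~\ref{T1}.

For the lower bound, put $J=p$ and take $u$ from \eqref{align} if that condition holds. Otherwise put $J=1$ and take any unit vector $u$. Let $n=\lfloor(T-J+1)/K\rfloor\ge2$. It suffices to bound $\Risk$ below by $cv$, by $(c\sigma)^q$ when $q<\infty$, and by $(c\sigma)^n$.

\medskip\noindent\emph{Reduction to two hypotheses.} Let $o_k=3(k-1)\Delta$ and $\bar\pi=(\pi_0+1/K)/2$. We construct pairs of hypotheses, labelled $+$ and $-$. Under each, the units are independent, $\beta_i=B_iu$ with $B_i\in[0,M]$, and the pairs $(g_i,B_i)$ are identically distributed. Moreover $P(g_i=k)\ge\bar\pi$ and $E(B_i\mid g_i=k)\in[o_k,o_k+\Delta]$. The centres $\alpha_k^\pm=E_\pm(\beta_i\mid g_i=k)$ then lie in $\mathcal A$ and satisfy $d(\alpha^+,\alpha^-)\ge\|\alpha_1^+-\alpha_1^-\|$.

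Given the memberships, each law will belong to the class defining $\Risk$ whenever $\min_kN_k\ge\pi_0N$. This event has probability at least $7/8$ for $N\ge N_0$. Suppose that the two laws of the data are within $1/2$ in total variation. Then any estimator errs by at least $d(\alpha^+,\alpha^-)/2$, with probability at least $1/4$, under one of the hypotheses. Discarding the inadmissible memberships leaves probability at least $1/8$, so
\begin{equation}\label{lecam}
\Risk\ge\|\alpha_1^+-\alpha_1^-\|/16 .
\end{equation}

\medskip\noindent\emph{Step 1: the term $v$.} The base model has uniform memberships, $B_i=o_{g_i}$, $\mu_i=0$ and independent $N(0,\tau^2)$ errors. Raise the slope of group 1 by $c(NT)^{-1/2}$ in the direction $u$. The Kullback--Leibler divergence is at most $M^2c^2/(2\tau^2)$. For small $c$, Pinsker's inequality and \eqref{lecam} give $\Risk\ge c(NT)^{-1/2}$.

Next let $B_i/\sigma$ in group 1 be Bernoulli, with parameter $1/2$ or $1/2+1/(4\sqrt N)$. The divergence is at most $1/4$, so $\Risk\ge c\sigma/\sqrt N$.

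\medskip\noindent\emph{Step 2: the term $\sigma^q$.} Let $-$ be the base model. Under $+$ keep the same slopes and errors, but assign each unit with $B_i=o_2$ to group 1 with probability $w=(c\sigma)^q$. The law of the data is unchanged, while the first centre moves by $3\Delta w/(1+w)$. In group 1, the $L^q$ norm of $\eta_i$ is at most $6\Delta w^{1/q}$. For small $c$ this is at most $\sigma$, and also $3w\le1$ and $(1-w)/K\ge\bar\pi$. Hence $\Risk\ge(c\sigma)^q$.

\medskip\noindent\emph{Step 3: the term $\sigma^n$.} Let $\sigma>0$, and consider the nodes $o_{kj}=o_k+j\sigma/n$ for $1\le k\le K$ and $0\le j\le n$. Those with a given $k$ form cluster $k$. Let $\nu$ be the signed measure that represents the divided difference at all $K(n+1)$ nodes:
\[
\nu(\{o_{kj}\})=\prod_{(k',j')\ne(k,j)}(o_{kj}-o_{k'j'})^{-1}.
\]
It annihilates polynomials of degree at most $K(n+1)-2$, and $T-J\le K(n+1)-2$ by the definition of $n$. In particular its positive and negative parts, $\nu_+$ and $\nu_-$, have equal mass. Different clusters are at least $2\Delta$ apart, so the total variation of $\nu$ satisfies
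\begin{equation}\label{tv}
\|\nu\|\le K(2\Delta)^{-(K-1)(n+1)}\Big(\frac n\sigma\Big)^n\sum_{j=0}^n\frac1{j!(n-j)!}\le(C/\sigma)^n .
\end{equation}
Let $\Pi$ give mass $1/K$ to each cluster, spread in proportion to $|\nu|$. For a small constant $\epsilon\in(0,1)$, put $\theta=\epsilon^T/(K\|\nu\|)$. Then $\theta\nu_\pm\le\epsilon^T\Pi$.

Take $\mu_i=-B_iu'x_{i1}$. When $B_i=b$, the regression function is $\chi_{it}(b)=b\,u'(x_{it}-x_{i1})$. It vanishes for $t\le J$ and is bounded by $2M^2$. Let $Q^b_{it}$ be the law on $\{-3M^2,3M^2\}$ with mean $\chi_{it}(b)$. Let $P^b_{it}$ be the mixture of the point mass at $\chi_{it}(b)$, with weight $1-\epsilon$, and $Q^b_{it}$, with weight $\epsilon$. Under $\pm$, the law of $(B_i,y_{i1},\dots,y_{iT})$ is proportional to
\begin{equation}\label{pair}
\Pi(db)\bigotimes_tP^b_{it}+\theta\,\nu_\pm(db)\bigotimes_tQ^b_{it},
\end{equation}
and $g_i$ is the cluster containing $B_i$. The two normalising constants are equal and at most $1+\epsilon$. We verify three properties.

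\emph{The data have the same law.} Each probability under $\bigotimes_tQ^b_{it}$ is a polynomial in $b$ of degree at most $T-J$, so $\nu$ annihilates it.

\emph{The assumptions hold.} Clearly $\|\eta_i\|\le\sigma$, and $P(g_i=k)\ge1/\{K(1+\epsilon)\}\ge\bar\pi$ for small $\epsilon$. Given $B_i=b$ and all other outcomes, $y_{it}$ follows a mixture of $P^b_{it}$ and $Q^b_{it}$. Both have mean $\chi_{it}(b)$. Since $P^b_{it'}\ge\epsilon Q^b_{it'}$ for every $t'$, the odds on the second component are at most $\epsilon^T/\epsilon^{T-1}=\epsilon$. Thus $\varepsilon_{it}$ has conditional mean zero and conditional variance at most $2\epsilon(3M^2)^2$. This is at most $\tau^2$ for small $\epsilon$.

\emph{The centres differ.} Write $\alpha_1^\pm=\bar b_\pm u$, and let $w_+\le1$ be the mass of cluster 1 under $\Pi+\theta\nu_+$. The function $b-\bar b_-$ integrates to zero over that cluster under $\Pi+\theta\nu_-$. Hence
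\[
w_+|\bar b_+-\bar b_-|=\theta\Big|\int_{[0,\sigma]}(b-\bar b_-)\,\nu(db)\Big|
=\theta\,\big|[o_{10},\dots,o_{1n}]\{(b-\bar b_-)\varphi(b)\}\big|,
\]
where square brackets denote a divided difference and $\varphi(b)=\prod_{k\ge2}\prod_{j=0}^n(o_{kj}-b)^{-1}$.

Now $b-\bar b_-$ is a convex combination of $b-o_{10}$ and $b-o_{1n}$. So the last divided difference is a convex combination of $[o_{11},\dots,o_{1n}]\varphi$ and $[o_{10},\dots,o_{1,n-1}]\varphi$. Each of these equals $\varphi^{(n-1)}/(n-1)!$ at some point of $[0,\sigma]$. On that interval, every factor of $\varphi$ is positive and has positive derivatives of all orders. Keeping one term in Leibniz's rule gives
\[
\varphi^{(n-1)}/(n-1)!\ge M^{-(K-1)(n+1)-(n-1)}\ge c^n .
\]
Finally $T\le K(n+1)+p\le Cn$, so $\theta\ge(c\sigma)^n$ by \eqref{tv}. Therefore $|\bar b_+-\bar b_-|\ge(c\sigma)^n$, and \eqref{lecam} completes the proof. \qed

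\subsubsection*{Proof of Theorem \ref{T3}}

Let $I_i$ indicate that the outcomes of unit $i$ are kept. Condition on all $(\mu_i,\beta_i)$ and on the errors of the reserved periods. The modified data in the other periods then follow \eqref{model} with slopes $\beta_i^\dagger=I_i\beta_i$ and errors $I_i\varepsilon_{it}$. These errors satisfy Assumption \ref{A1}.1. At least $c_0T/2$ well conditioned sets remain from which to form the blocks. Hence \eqref{cond} holds, with new constants, for $\eta_i^\dagger=\beta_i^\dagger-\alpha^0_{g_i}$. It remains to bound its right side in expectation.

Given everything outside its own set of periods, each reserved slope has mean squared error at most a constant $V$. Let $x\ge\sqrt V$. By Markov's inequality, successive conditioning and a union bound, the $P^*$-probability that at least half of these slopes err by $x$ or more is at most
$2^L(V/x^2)^{L/2}=(2\sqrt V/x)^L$.
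Take $\Gamma=\max\{2M+2,12\sqrt V\}$, and take $C_{**}$ so large that $L\ge2m$. Then
\[
P^*(I_i=0)\le3^{-L}\ \text{ if }\|\beta_i\|\le\Gamma/2,\qquad
P^*(I_i=1)\le(\Gamma/\|\beta_i\|)^{2m}\ \text{ if }\|\beta_i\|\ge2\Gamma .
\]
The first bound applies whenever $\|\eta_i\|\le1$. The second shows that $E^*\|\beta_i^\dagger\|^{2m}\le(2\Gamma)^{2m}$ for every value of $\beta_i$. Put $s'=\min\{q,r\}$. Treating $\|\eta_i\|\le1$ and $\|\eta_i\|>1$ separately, we obtain
\begin{align*}
E^*(\|\eta_i^\dagger\|^r+\|\eta_i^\dagger\|^{2m})&\le C^r(\|\eta_i\|^{s'}+3^{-L}),\\
E^*\|\eta_i^\dagger-\eta_i\|&\le C(\|\eta_i\|^{s'}+3^{-L}).
\end{align*}
The risk is therefore at most $Cv+C^r\sigma^{s'}+C^r3^{-L}$. For large $C_{**}$, the last term is at most $\exp(-cT)$. \qed

\subsubsection*{Proof of Proposition \ref{P1}}

Let $\widetilde\beta_i$ be the \textsc{ols} slope of unit $i$, and let $s_i=T^{-1}\sum_t(x_{it}-\bar x_i)^2$. Hoeffding's inequality and the Gaussian tail bound give $\min_is_i\to_P1$ and $\max_i|\widetilde\beta_i-\beta_i|\to_P0$. Up to a term free of the parameters, the first part of \eqref{classo} is $(2N)^{-1}\sum_is_i(b_i-\widetilde\beta_i)^2$. Comparing the minimiser with $(\widetilde\beta,\alpha^0)$ shows that $N^{-1}\sum_i(\ddot\beta_i-\widetilde\beta_i)^2=O_P(\lambda)$. Hence $N^{-1}\sum_i(\ddot\beta_i-\beta_i)^2\to_P0$.

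Put $Y=1+\sigma\xi_1>0$. For $\vartheta\in\mathbb R^2$, the law of large numbers gives
\[
F_N(\vartheta):=\frac1N\sum_i|\ddot\beta_i^2-\vartheta_1\ddot\beta_i-\vartheta_2|
\to_PF(\vartheta):=E\max\{|Y^2-\vartheta_2|,|\vartheta_1|Y\},
\]
where we used $|x-y|+|x+y|=2\max\{|x|,|y|\}$. The convergence is uniform on compact sets, because the Lipschitz constant of $F_N$ is $O_P(1)$.

The variable $Y^2$ has the unique median $(1+\sigma\xi_*)^2$, and it puts mass in every neighbourhood of that point. So $F$ has the unique minimiser $\vartheta^*=(0,(1+\sigma\xi_*)^2)$. Since $F_N$ is convex, any sequence with $F_N(\vartheta_N)\le F_N(\vartheta^*)$ converges to $\vartheta^*$ in probability. The sequence $\vartheta_N=(\ddot\alpha_1+\ddot\alpha_2,-\ddot\alpha_1\ddot\alpha_2)$ has this property, because $\ddot\alpha$ minimises the penalty given $\ddot\beta$, and $\vartheta^*$ corresponds to the centres $\pm(1+\sigma\xi_*)$. The claim follows from the continuity of the roots of a monic quadratic. \qed

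\subsubsection*{Proof of Theorem \ref{T4}}

By passing to subsequences, we may suppose that $r\to\infty$ or that $r$ is fixed. In the first case take $\rho=\rho_0$. In the second, $h_r\to0$, so we can let $\rho\to0$ slowly enough that $h_r/\rho^r\to0$ and $\rho^2T\to\infty$.

In both cases $\omega\to0$, and $\rho^2\ge C_2m/T$ eventually. By Markov's inequality, \eqref{Hsmall} holds with probability tending to one. By \eqref{zeta}, so does $\mathcal E$. From \eqref{Rbar}--\eqref{noise},
\[
\bar S=o_P(1),\qquad \|\bar R\|=O_P\big(C_0^rh_r+\omega(NT)^{-1/2}\big)=o_P(v).
\]
Since $\aor_k-\alpha_k^0=O_P(v)$, the expression \eqref{ratio} equals $\aor_k+o_P(v)$. As $v\to0$, the projection is inactive with probability tending to one. \qed

\subsection{Auxiliary Lemmas}\label{aux}

\begin{lemma}\label{Lvar}
Let Assumptions \ref{A1} and \ref{A2}.1 hold, and also Assumption \ref{A3} if the panel is short.
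\begin{enumerate}[nosep]
\item There is a constant $c_0$ such that each unit has at least $c_0T$ disjoint sets of $p+1$ periods on which $\Lambda_{\min}(\sum z_{it}z_{it}')\ge c$. If $C_*\ge2K/c_0$, a long panel has $m$ disjoint blocks on which $\Lambda_{\min}(\sum z_{it}z_{it}')\ge cT/m$.
\item Under $P^*$, for fixed polynomials $f_i$ of degree at most $m$, the variables $D_if_i$ have mean zero and are orthogonal across $i$. Also $E^*\|\widehat\beta_i-\beta_i\|^2\le A/T$.
\item There is a constant $C_2$ such that, in a long panel, every complex polynomial $f$ of degree at most $m$ and every $\varrho\ge(C_2m/T)^{1/2}$ satisfy
\[
E^*|D_if|^2\le\frac{C}{T\varrho^2}\sup\big\{|f(b)|^2:\ b\in\mathbb C^p,\ \max_l|b_l-\beta_{il}|\le\varrho\big\}.
\]
\item In a short panel, $E^*|D_ib^\gamma|^2\le A(1+\|\eta_i\|^{2m})/T$ for $|\gamma|\le m$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{Lmom}
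Let $a,\alpha\in\mathcal A$, and let $w$ and $\pi$ be probability vectors with $\min_k\pi_k\ge\pi_0$. Then
$d(a,\alpha)\le C\|\sum_kw_k\psi(a_k)-\sum_k\pi_k\psi(\alpha_k)\|$.
\end{lemma}

\begin{lemma}\label{Lflat}
There is a constant $\rho_1$ such that the coefficients of $W_k(\cdot;a)$ are holomorphic in $a$ on a neighbourhood of $\mathcal D(\rho_1)$. For $a\in\mathcal D(\rho_1)$ and $b\in\mathbb C^p$, put $e_i=\|b-\alpha^0_{g_i}\|+\|a_{g_i}-\alpha^0_{g_i}\|$. Then the polynomials in \eqref{SR} satisfy
\[
|S_i(b;a)|\le C^r(e_i^{r-1}+e_i^{m-1}),\qquad\|R_i(b;a)\|\le C^r(e_i^r+e_i^m).
\]
\end{lemma}

\subsection{Proofs of auxiliary Lemmas}\label{auxproofs}

\subsubsection*{Proof of Lemma \ref{Lvar}}

\emph{The blocks.} Select the sets one at a time. While at most $\kappa T/(2M^2)$ periods have been removed, the Gram matrix of the remaining ones has smallest eigenvalue at least $\kappa T/2$. By the Cauchy--Binet formula, some $p+1$ of the remaining $z_{it}$ have squared determinant at least $(\kappa/2)^{p+1}$. Their Gram matrix has largest eigenvalue at most $(p+1)M^2$, so its smallest eigenvalue is at least $c$. This yields $c_0=\kappa/\{2M^2(p+1)\}$. Share the sets evenly among $m$ blocks, and assign any other periods arbitrarily. Part 1 follows.

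\emph{Orthogonality.} For a set $I$ of pairs $(i,t)$, let $\varepsilon_I$ be the product of the corresponding errors. Conditioning on all errors but one, repeatedly, gives $E^*\varepsilon_I^2\le\tau^{2|I|}$. If $I\ne I'$, conditioning on all errors but one from their symmetric difference gives $E^*\varepsilon_I\varepsilon_{I'}=0$. Thus
\begin{equation}\label{orth}
E^*\Big|\sum_Ia_I\varepsilon_I\Big|^2\le\sum_I|a_I|^2\tau^{2|I|}.
\end{equation}
We show below that $D_if$ is a linear combination of the $\varepsilon_I$, with $I$ non-empty and confined to unit $i$. This gives the first claim of part 2.

\emph{Long panels.} On block $h$ we have $\widetilde b^{(h)}-\beta_i=\sum_tw_t\varepsilon_{it}$, where the \textsc{ols} weights satisfy $\tau^2\sum_t\|w_t\|^2\le C_2m/(2T)$ by part 1. Expand
\[
f(b)=\sum_\gamma f_\gamma(b-\beta_i)^\gamma=\sum_{j=0}^mF_j[b-\beta_i,\dots,b-\beta_i],
\]
with symmetric $j$-linear forms $F_j$. Their Frobenius norms satisfy $\|F_j\|_F^2\le\sum_{|\gamma|=j}|f_\gamma|^2$.

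As a function of the $m$ block slopes, $U_if$ is symmetric, is affine in each argument, and equals $f$ on the diagonal. By polarisation there is only one such function, so
\[
D_if=\sum_{j=1}^m\binom mj^{-1}\sum_{h_1<\dots<h_j}F_j[\widetilde b^{(h_1)}-\beta_i,\dots,\widetilde b^{(h_j)}-\beta_i].
\]
Put $x=C_2m/(2T\varrho^2)\le1/2$. By \eqref{orth} and the Cauchy--Schwarz inequality,
\[
E^*|D_if|^2\le\sum_{j=1}^m\binom mj^{-1}x^j\sum_{|\gamma|=j}|f_\gamma|^2\varrho^{2j}.
\]
Here $\binom mj^{-1}x^j\le jx^j/m\le x/m$. By Parseval's identity, $\sum_\gamma|f_\gamma|^2\varrho^{2|\gamma|}$ is the mean of $|f|^2$ on the torus of radius $\varrho$ about $\beta_i$. This proves part 3. Applied to the coordinates of $b-\beta_i$, it gives the bound for $\widehat\beta_i$.

\emph{Short panels.} For $\phi\in\mathbb R^{p+1}$ and $S$ as in \eqref{short}, let
\[
L_S(\phi)=\prod_{t\le j+p,\ t\notin S}\frac{z_{it}'\phi}{z_{it}'n_S}.
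\]
By Assumption \ref{A3} and Hadamard's inequality, each denominator has modulus at least $\kappa_T/M^p$. Moreover $L_S(n_{S'})=\mathbf 1\{S=S'\}$. There are $\binom{j+p}{p}$ sets $S$, and this is the dimension of the space of forms of degree $j$ in $p+1$ variables. Hence the $L_S$ are a basis of that space, and $f=\sum_Sf(n_S)L_S$.

Evaluating at $\phi=(\mu_i,\beta_i')'$ shows that \eqref{short} equals $f(\beta_i)$ when the errors are zero. Expanding the products therefore expresses $D_if$ as a combination of non-empty $\varepsilon_I$, with coefficients bounded by $A(1+\|\eta_i\|)^{j-1}$. Since $T<C_*r$, \eqref{orth} gives part 4. The case $j=1$ gives the bound for $\widehat\beta_i$. \qed

\subsubsection*{Proof of Lemma \ref{Lmom}}

Let $\epsilon$ be the norm on the right side, and fix $k$. Consider the $2K-1$ points $a_1,\dots,a_K$ and $\alpha_l$, $l\ne k$. For each such point $o$, choose a unit vector $u_o$ with $u_o'(\alpha_k-o)=\|\alpha_k-o\|$. The polynomial $f(b)=\prod_ou_o'(b-o)$ has degree $2K-1$ and bounded coefficients, and it vanishes at all these points. Hence $\pi_kf(\alpha_k)\le C\epsilon$.

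At most one $a_l$ is at distance less than $\Delta/2$ from $\alpha_k$. Thus
\[
f(\alpha_k)\ge\Delta^{K-1}(\Delta/2)^{K-1}\min_l\|\alpha_k-a_l\|,
\]
and every $\alpha_k$ is within $C\epsilon$ of some $a_l$. If $C\epsilon<\Delta/2$, distinct $k$ give distinct $l$, and the claim follows. Otherwise it follows from $d(a,\alpha)\le2M$. \qed

\subsubsection*{Proof of Lemma \ref{Lflat}}

Choose $\rho_1\le1$ such that $|(a_k-a_l)'(a_k-a_l)|\ge\Delta^2/2$ on $\mathcal D(\rho_1)$ for $k\ne l$. This gives the claim of holomorphy. When $\ell_{kl}$ is expanded about any $a_j$, the moduli of its coefficients then sum to at most $C$. This coefficient norm is submultiplicative. The sum in \eqref{W} has at most $r^K$ terms, and each binomial coefficient is at most $4^r$. So $W_k$, expanded about any $a_j$, has coefficient norm at most $C^r$.

Suppose that $g_i=k$. The sum in \eqref{W} is the power series of $\prod_{l\ne k}(1-\ell_{kl})^{-r}$ truncated at total degree $r-2$, and each $\ell_{kl}$ is linear in $b-a_k$. Hence the expansion of $W_k-1$ about $a_k$ contains only degrees from $r-1$ to $m-1$. Both bounds follow, since $\|b-a_k\|\le e_i$ and $\|b-\alpha_k^0\|\le e_i$.

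Suppose that $g_i=l\ne k$. The factor $1-\ell_{kl}$ is linear in $b-a_l$. Hence the expansion of $W_k$ about $a_l$ contains only degrees from $r$ to $m-1$, and $|S_i|\le C^r(e_i^r+e_i^{m-1})$. Both bounds follow, since $r\le m-1$ and $\|b-\alpha_k^0\|\le2M+e_i$. \qed

\end{document}
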